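# A Sharp Generalization Threshold for Low-Rank Updates of Bias-Free Chaotic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Neural Tangent Kernel (NTK) regime, deep networks initialized in the chaotic phase memorize without generalizing. We ask how far the weights must move for this to change. We study tanh and erf networks of depth $L$ with a bounded readout, on inputs that have a high-dimensional diffuse component. We optimize over all weight updates of spectral norm at most $\varepsilon$ and rank at most $r$, where $rL^2$ is small compared with the effective dimension of that component. The updates may depend arbitrarily on the initialization and on the data distribution.

For bias-free networks we find the exact exponential rate at which the best such network loses its signal, provided that the structured part of the input is weak or that a fixed number of initial layers barely move. The rate vanishes at an explicit radius $\varepsilon_*$. Below $\varepsilon_*$, no update in the class generalizes at large depth, although at large width some of them memorize arbitrary labels. Above $\varepsilon_*$, rank-one updates solve a two-cluster task at every depth, in the limit of large width and input dimension. With biases, we prove that the obstruction holds at some positive radius. It follows that population gradient flow in the feature-learning parameterization needs time exponential in $L$, when the effective input dimension is exponential in $L$.

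## 1 Introduction

Signal propagation theory divides random networks into an ordered and a chaotic phase (Poole et al., 2016; Schoenholz et al., 2017). Xiao, Pennington and Schoenholz (2020) used the NTK to connect these phases with learning. They found that deep chaotic networks fit their training sets while their mean predictions on new inputs become independent of the data.

That conclusion concerns one algorithm in a regime where the features do not move, and Xiao et al. close by asking what happens outside it. There are two very different possibilities. The failure might be a property of lazy training, which a better optimizer or more data would cure. Alternatively, there might be no good network near the initialization at all.

In this paper we show that the second possibility holds for low-rank updates, and we compute what "near" means. Distance is measured in the spectral norm of each layer. Lazy training moves by $o(1)$ in this norm, whereas feature learning moves by a constant (Yang et al., 2023). Let $\sigma^2$ be the weight variance and let $\chi<1$ be the slope of the correlation map at its stable fixed point. Our contributions are as follows.

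- **The depth scale after training.** Consider a bias-free network on data with a diffuse component, where either the structured part is weak or the first few layers are nearly frozen. At finite width, every update of rank at most $r$ and norm at most $\varepsilon$ loses signal at least at the exponential rate given by
$$\chi_\varepsilon=\chi\,\min_{\mu>1}\Big\{\mu+\frac{\varepsilon^2}{\sigma^2}\frac{\mu^2}{(\mu-1)^2}\Big\},\tag{1}$$
down to a floor that is small when $rL^2$ is small compared with the effective input dimension (Theorem 1).
- **A sharp threshold.** On two-cluster data, rank-one updates attain this rate in the wide limit (Theorem 2). Generalization at all depths therefore becomes possible exactly when $\varepsilon$ crosses
$$\varepsilon_*=\sigma\sqrt{\frac{(\alpha-3)^3}{8(\alpha-1)}},\qquad \alpha=\sqrt{1+8/\chi}.\tag{2}$$
- **Memorization has no threshold.** At large width, any $\varepsilon>0$ suffices to classify well-conditioned training inputs with arbitrary labels (Proposition 3).
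- **Biases and gradient flow.** For the same class of data, a positive radius exists throughout the chaotic phase (Theorem 4). If the effective input dimension is exponential in the depth, gradient flow with feature learning and infinite data needs exponential time (Corollary 5).

| | $0<\varepsilon<\varepsilon_*$ | $\varepsilon>\varepsilon_*$ |
|---|---|---|
| Best margin on $r$ arbitrarily labeled samples | $\Theta(1)$ | $\Theta(1)$ |
| Largest variance of the test output | $\chi_\varepsilon^{L+o(L)}$ | $\Theta(1)$ |
| Best test loss | that of a constant | $0$ |

**Table 1.** The best bias-free network within spectral distance $\varepsilon$ of a chaotic initialization, for two-cluster data with weak signal, fixed rank $r$, and a sufficiently large constant bound on the readout. Width and input dimension tend to infinity before the depth does.

## 2 Related Work

The closest work is Xiao et al. (2020). Jacot et al. (2019) and Hayou et al. (2019) also study the NTK at large depth, and Seleznova and Kutyniok (2022) study its fluctuations at finite width. Radhakrishnan et al. (2022) show that the sign of a vanishing NTK predictor can remain informative. Our results concern the size of the output, and so are compatible with theirs. Das et al. (2019) and Agarwal et al. (2020) prove decorrelation results for deep networks at initialization. These works do not control updates of constant norm that depend on the initial weights.

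Theories of feature learning at large width follow particular training algorithms (Yang and Hu, 2021; Bordelon and Pehlevan, 2022; Lauditi et al., 2026). The picture of a coherent signal moving through self-generated Gaussian noise comes from mean-field studies of recurrent networks with low-rank structure (Mastrogiuseppe and Ostojic, 2018; Schuessler et al., 2020). We prove a version of it that holds for all low-rank updates simultaneously.

Several of our tools are borrowed. Gaussian conditioning is used as in Bolthausen (2014) and Bayati and Montanari (2011). Paying for a union bound with many test points resembles the multi-instance method of cryptography (Chung et al., 2020). Bosch et al. (2023) applied Gaussian min-max comparison layer by layer to deep random features. The link between robust stability and pseudospectra is classical (Trefethen and Embree, 2005).

## 3 Background

For $v,w\in\mathbb R^n$, write $\langle v\rangle=\frac1n\sum_iv_i$, $\langle v,w\rangle=\langle v\odot w\rangle$ and $|v|^2=\langle v,v\rangle$. Operator norms $\|\cdot\|$ and Hilbert–Schmidt norms refer to these normalized inner products. For square matrices they are the usual ones.

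Let $\phi$ be tanh or erf. The network has input dimension $d$, width $N\ge d$, and
$$h^0=x,\qquad z^l=(W^l+\Delta^l)h^{l-1}+b^l+\Delta_b^l,\qquad h^l=\phi(z^l),\qquad f=\langle a,h^L\rangle .$$
The entries of $W^l$ are independent $\mathcal N(0,\sigma^2/\text{fan-in})$, and those of $b^l$ are independent $\mathcal N(0,\sigma_b^2)$. The *update* $\Delta=(\Delta^l,\Delta^l_b)_{l\le L}$ is the total change made by training. When $\sigma_b=0$ the network has no biases, so $\Delta_b^l=0$ as well. Readouts with $|a|=O(1)$ are those of the maximal update parameterization (Yang and Hu, 2021).

Let $Z$ be a standard normal variable, and let $q^*>0$ be the fixed point of
$$V(q)=\sigma^2\mathbb E\phi(\sqrt qZ)^2+\sigma_b^2.$$
As in Xiao et al., inputs are normalized so that $\sigma^2|x|^2+\sigma_b^2=q^*$. For centered jointly Gaussian $z,z'$ with variance $q^*$ and covariance $t$, put
$$F(t)=\sigma^2\mathbb E\phi(z)\phi(z')+\sigma_b^2.$$

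Throughout we work in the chaotic phase, $\chi_1=F'(q^*)>1$. The function $F$ is increasing and strictly convex on $[0,q^*]$. It therefore has a fixed point $t^*\in[0,q^*)$ that attracts $[0,q^*)$, and $\chi=F'(t^*)\in(0,1)$. This is the quantity $\chi_{c^*}$ of Xiao et al., and its depth scale is $\xi=-1/\log\chi$.

Put $\bar D=\mathbb E\phi'(z)$. Since $z\phi(z)$ increases with $|z|$ while $\phi'(z)$ decreases, Chebyshev's association inequality gives
$$0\le V'(q^*)=\frac{\sigma^2}{q^*}\mathbb E[z\phi(z)\phi'(z)]\le\sigma^2\bar D^2=F'(0)\le\chi.\tag{3}$$
Without biases, the chaotic phase is $\sigma\phi'(0)>1$, and there $t^*=0$ and $\chi=\sigma^2\bar D^2$.

Besides Gaussian concentration, we use three known results.

**Fact 1** (Bolthausen, 2014; Bayati and Montanari, 2011). *Suppose that finitely many products $Wv$ and $W^Tw$ of a matrix with i.i.d. centered Gaussian entries are observed adaptively. Let $Q$ and $P$ project onto the spans of the $v$'s and the $w$'s. Then $W-P^\perp WQ^\perp$ is determined by the observations. Conditionally on them, $P^\perp WQ^\perp$ is distributed as $P^\perp\tilde WQ^\perp$ for an independent copy $\tilde W$. For several independent matrices, the copies are independent.*

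**Fact 2** (Gordon, 1988). *Let $W$ be $N\times N$ with i.i.d. $\mathcal N(0,\sigma^2/N)$ entries, let $g,g'$ be independent standard Gaussian vectors, and let $\mathcal K\subset\mathbb R^N\times\mathbb R^N$ be compact. Then*
$$\mathbb P\big(\exists (s,m)\in\mathcal K:\ Ws=m\big)\le2\,\mathbb P\big(\exists(s,m)\in\mathcal K:\ \big|m-\sigma|s|g\big|\le\sigma\langle g',s\rangle\big).$$

This is Gordon's min-max comparison, over $(s,m)\in\mathcal K$ and $|v|=1$, of the processes $\langle v,Ws-m\rangle+\sigma Z|s|/\sqrt N$ and $\langle v,\sigma|s|g-m\rangle-\sigma\langle g',s\rangle$. The factor 2 comes from restricting to $Z\le0$.

**Fact 3** (Bai, 1997; see also Bourgade et al., 2014). *Let $G$ be $N\times N$ with i.i.d. $\mathcal N(0,1/N)$ entries, and let $A>1$. The empirical spectral distribution of $(\sqrt A-G)^T(\sqrt A-G)$ converges to a compactly supported law $\pi_A$. The left endpoint of its support is*
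$$\lambda_-(A)=\frac{(\alpha-3)^3}{8(\alpha-1)},\qquad\alpha=\sqrt{1+8A}.$$

Constants $c,C$ may depend on $\phi,\sigma,\sigma_b$ and on the fixed parameters of a statement. They never depend on $N,d,L,r$ or on the parameter $\theta$ defined below.

## 4 A Metric for Generalization Away from the NTK Regime

A trained nonlinear network has no closed-form mean predictor. We measure instead the largest variation over test inputs that a unit readout can extract:
$$\mathcal S(\Delta)=\sup_{|a|\le1}\operatorname{Var}_x\langle a,h^L(x)\rangle\le1 .$$
This is the top eigenvalue of the centered conjugate kernel of the trained network. For every target $y$ and every readout,
$$\mathbb E(f-y)^2\ge\operatorname{Var}y-2|a|\sqrt{\mathcal S(\Delta)\operatorname{Var}y}.$$
When $\mathcal S$ is small, no bounded readout does appreciably better than a constant, on any task.

Let $\mathcal B(\varepsilon,r)$ be the set of updates such that $\|\Delta^l\|\le\varepsilon$, $|\Delta_b^l|\le\varepsilon$ and $\operatorname{rank}\Delta^l\le r$ for all $l$, where $r\ge1$. We take the supremum over this set *after* the initialization is drawn. An upper bound therefore covers every procedure whose result lies in the set, whatever its learning rate, running time or sample size.

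The data must not be concentrated on a few points, since those could be memorized.

**Definition.** An input distribution is *$(\kappa,\theta)$-diffuse*, where $\kappa<1$, if $x=\bar x+\tilde x$ with $|\bar x|\le\kappa|x|$ almost surely and $\mathbb E\langle v,\tilde x\rangle^2\le\theta|v|^2$ for all $v$.

The structured part $\bar x$ is otherwise arbitrary, and no independence is assumed. We regard $1/\theta$ as the effective dimension. Summing over an orthonormal basis shows that $\theta\ge c/d\ge c/N$.

The simplest example is the *two-cluster task* $x=yu+\tilde x$. Here the label $y=\pm1$ is uniform, $u$ is fixed with $|u|=\kappa|x|$, and $\tilde x$ is independent of $y$ and uniform on a sphere in $u^\perp$. For this task $\theta=O(1/d)$.

## 5 A Toy Example: Steering a Linear Network

This section is motivation only. Suppose that a signal evolves by $v\mapsto\bar D(W+\Delta)v$. With $\Delta=0$, its squared norm shrinks by $\chi$ per layer. The obvious update stretches the current signal, which improves this factor to $\chi(1+\varepsilon/\sigma)^2$. Stopping the decay in this way costs $\varepsilon\approx\sigma/(2\xi)$ when $\xi$ is large.

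An update that knows the later weights can do better, by turning the signal toward directions that they amplify. A factor $\chi A$ per layer is sustained by unit vectors satisfying
$$|\sqrt A\,v_{l+1}-\sigma^{-1}W^{l+1}v_l|\le\varepsilon/\sigma.$$
These are approximate eigenvectors, and Fact 3 suggests that they exist when $\varepsilon^2>\sigma^2\lambda_-(A)$.

Elementary calculus gives $\lambda_-(A)=\max_{\mu>1}(A-\mu)(1-1/\mu)^2$, with maximizer $\mu=(\alpha-1)/2$. Comparing with (1), we obtain for $A>1$ the exact equivalences
$$\chi_\varepsilon\gtrless\chi A\iff\varepsilon^2\gtrless\sigma^2\lambda_-(A).\tag{4}$$
In particular, $\chi_\varepsilon<1$ if and only if $\varepsilon<\varepsilon_*$.

A chaotic network is far from this linear model. It amplifies small changes of its weights exponentially, so it cannot be expanded around its initialization. The usual mean-field recursion does not apply either, because $\Delta$ depends on $W$. Nevertheless, the toy model gives the right answer.

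## 6 Large-Depth Asymptotics of the Best Nearby Network

### 6.1 Below the threshold

**Theorem 1.** *Let $\sigma_b=0$, $0<\varepsilon<\varepsilon_*$ and $\chi_\varepsilon<\rho<1$.*

*(i) There is $\kappa_0>0$, depending only on $\phi,\sigma,\varepsilon$, such that for all $N\ge d$, all $L$ and $r$, and all $(\kappa_0,\theta)$-diffuse data,*
$$\mathbb E\sup_{\Delta\in\mathcal B(\varepsilon,r)}\mathcal S(\Delta)\le C\big(\rho^L+L\sqrt{r\theta}\big).\tag{5}$$

*(ii) For every $\kappa<1$ there are constants $l_0$ and $\varepsilon_0>0$ such that (5) holds for $(\kappa,\theta)$-diffuse data, with the supremum restricted to updates satisfying $\|\Delta^l\|\le\varepsilon_0$ for $l\le l_0$.*

The rank may be large. If $\theta\asymp1/d$ and $d\asymp N$, the second term of (5) vanishes whenever $r=o(N/L^2)$.

The proof has two parts. Appendix A shows that, for all updates at once, most test inputs follow a *smoothed network* in which chaos is replaced by Gaussian noise. Appendix B uses Fact 2 and a Lyapunov function to bound all small trajectories of that network.

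### 6.2 Networks that attain the rate

**Theorem 2.** *Let $\sigma_b=0$, and consider the two-cluster task with any $\kappa\in(0,1)$. Fix $\varepsilon>0$, an integer $l_0$, and $0<\rho\le1$ with $\rho<\chi_\varepsilon$. There is $c>0$ such that the following holds for every fixed $L$, with probability tending to one as $N\ge d\to\infty$. There are an update $\Delta\in\mathcal B(\varepsilon,1)$ that vanishes in the first $l_0$ layers, a unit readout, and a number $\Gamma\ge c\rho^{L/2}$ such that*
$$\mathbb E_{x,y}\big(f(x)-\Gamma y\big)^2=o(1).$$

For $\varepsilon<\varepsilon_*$, this shows that $\chi_\varepsilon$ cannot be lowered in either part of Theorem 1. For $\varepsilon>\varepsilon_*$ we may take $\rho=1$. A readout whose norm is bounded independently of the depth then achieves vanishing test loss.

Expanding (1) for small $\varepsilon$, and (2) for large $\xi$, gives
$$\frac{\chi_\varepsilon}{\chi}-1\sim3\Big(\frac{\varepsilon}{2\sigma}\Big)^{2/3},\qquad \varepsilon_*\sim\frac{2\sigma}{3\sqrt3}\,\xi^{-3/2}.$$
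The depth scale is thus singular in the size of the update. Near the edge of chaos, the best update is also much smaller than the obvious one of Section 5. At the other extreme, $\sigma\to\infty$ gives $\chi\to2/\pi$ and $\varepsilon_*\approx0.122\,\sigma$, which is about 6% of the spectral norm of a hidden weight matrix.

### 6.3 Memorization

**Proposition 3.** *Let $\sigma_b\ge0$, $\varepsilon>0$ and $\tau>0$. There is $c>0$, independent of $L$ and $r$, with the following property. Let $x_1,\dots,x_r$ satisfy $[\sigma^2\langle x_i,x_j\rangle]\succeq\tau I$, and let $y_i=\pm1$ be arbitrary. With probability tending to one as $N\to\infty$, some $\Delta\in\mathcal B(\varepsilon,r)$ and some unit readout give $y_if(x_i)\ge c$ for all $i$.*

*Proof.* We may assume $\tau\le q^*-t^*$. At initialization and infinite width, the pre-activations of a neuron form a Gaussian vector in $\mathbb R^r$. If its covariance dominates $\tau I$, it is the sum of a Gaussian vector and independent $\mathcal N(0,\tau I)$ noise. Conditioning on the first summand gives
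$$\sigma^2\mathbb E[\phi(z)\phi(z)^T]\succeq\big(q^*-F(q^*-\tau)\big)I\succeq\tau I,\qquad\mathbb E[\phi'(z)\phi'(z)^T]\succeq cI.$$
By induction these bounds hold at every layer.

For large $N$, the families $h^{L-1}(x_i)$ and $\phi'(z^L(x_i))$ therefore have dual bases $u_i$ and $w_i$ whose Gram matrices have norm at most $C$. Change only the last hidden layer, by
$$\Delta^L=\varepsilon'\sum_iy_iw_i\langle u_i,\cdot\rangle.$$
Its norm is at most $C\varepsilon'$, and it adds $\varepsilon'y_iw_i$ to $z^L(x_i)$. Take $a=(1,\dots,1)$. The initial outputs tend to zero because $\phi$ is odd, so Taylor's theorem gives $f(x_i)=\varepsilon'y_i+O(\varepsilon'^2)+o(1)$. A small constant $\varepsilon'$ completes the proof. ∎

### 6.4 The effect of biases

With biases we do not identify the threshold, but we show that it is positive.

**Theorem 4.** *Let $(\sigma,\sigma_b)$ be any point of the chaotic phase with $\sigma_b>0$. For all $\kappa<1$ and $\chi<\rho<1$ there is $\varepsilon>0$ such that (5) holds for all $N\ge d$, all $L$ and $r$, and all $(\kappa,\theta)$-diffuse data.*

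### 6.5 Gradient flow with feature learning

Let $|y|\le1$ and $\mathbb Ey=0$, and initialize the readout $a_0$ with standard normal entries. Train all parameters by gradient flow on the population loss $\mathcal L=\frac12\mathbb E(f-y)^2$, in the metric
$$\sum_l\|\Delta^l\|_{\rm HS}^2+\sum_l|\Delta^l_b|^2+|a-a_0|^2.$$
This is the maximal update parameterization. No constraint is placed on the rank or on the distance traveled.

**Corollary 5.** *Fix any point of the chaotic phase, $\kappa<1$ and $\chi<\rho<1$. There is $C$ such that, for $(\kappa,\theta)$-diffuse data with $\theta\le e^{-CL}$ and for all times $t$,*
$$\mathbb E\mathcal L(t)\ge\tfrac12\mathbb Ey^2-C(1+t)\rho^{L/2}.$$
*A constant improvement over the zero predictor therefore takes time at least $\exp\big((1-o(1))L/(2\xi)\big)$.*

*Proof.* Choose $\varepsilon$ so small that (5) holds. This is possible by Theorem 4, or by Theorem 1(ii) since $\chi_\varepsilon\to\chi$ as $\varepsilon\to0$. Consider the ball of radius $\varepsilon$ in the metric above.

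Keeping only the top $r$ singular values of each $\Delta^l$ changes it by at most $\varepsilon/\sqrt r$ in operator norm. Except with probability $Le^{-N/2}$, all $\|W^l\|\le3\sigma$, and then $h^L$ changes by at most $C^L/\sqrt r$. Taking $r=\lceil e^{C'L}\rceil$ in (5) gives $\mathbb E\sup\mathcal S\le C\rho^L$, where the supremum is over the whole ball.

In the ball we have $\mathcal L\ge\frac12\mathbb Ey^2-B$, where $B=(|a_0|+\varepsilon)\sup\sqrt{\mathcal S}$. Also $\mathcal L(0)\le\frac12\mathbb Ey^2+B_0$, where $B_0\ge0$ and $\mathbb EB_0\le C/\sqrt N$. Hence $\mathbb E(B+B_0)\le C\rho^{L/2}$.

By Cauchy–Schwarz, the squared displacement of a gradient flow is at most the elapsed time multiplied by the drop in the loss. Leaving the ball by time $t$ therefore requires $\varepsilon^2\le t(B+B_0)$, which has probability at most $Ct\rho^{L/2}$. On that event we use $\mathcal L\ge0$. ∎

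## 7 Conclusion and Future Work

For diffuse data, bounded readouts and low-rank updates, the separation between memorization and generalization in the chaotic phase is a property of weight space, and it survives feature learning. In bias-free networks, under the hypotheses of Theorem 1, it ends at the radius (2).

Several questions remain open. We do not treat $\varepsilon=\varepsilon_*$, or general full-rank updates. We do not find the exact threshold with biases, or with a strong signal and unrestricted first layers. Theorem 2 takes the width to infinity before the depth, and it does not say that gradient descent finds the networks it constructs.

## Appendix

## A Reduction to a Smoothed Network

For $m\in\mathbb R$ and $\nu\ge0$, put
$$\psi(m,\nu)=\mathbb E\phi(m+\sqrt\nu Z),\qquad\omega(m,\nu)=\operatorname{Var}\phi(m+\sqrt\nu Z).$$
By the heat equation, both functions have bounded derivatives of all orders. In the variable $m$, $\psi$ is odd and $\omega$ is even.

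A *state* is a pair $U=(m,\nu)\in\mathbb R^N\times[0,\infty)$, with norm $(|m|^2+\nu^2)^{1/2}$. Applying $\psi$ and $\omega$ coordinatewise, define the smoothed network by
$$\Phi_l^\Delta(U)=\Big((W^{l+1}+\Delta^{l+1})\psi(U)+b^{l+1}+\Delta_b^{l+1},\ \sigma^2\langle\omega(U)\rangle\Big).$$
The *reference orbit* is given by $U_*^1=(b^1,q^*-\sigma_b^2)$ and $U_*^{l+1}=\Phi^0_l(U^l_*)$. Without biases, $U^l_*=(0,q^*)$ for all $l$.

**Lemma 1.** *Assume either (a) $\sigma_b=0$, $\varepsilon>0$ and $\chi_\varepsilon<\rho<1$, or (b) $\sigma_b>0$, $\chi<\rho<1$ and $\varepsilon$ is sufficiently small. Then there are constants $\delta_1>0$ and $l_*$, with $l_*=1$ in case (a), and an event $\Omega$ of probability at least $1-CL/N$, on which all $\|W^l\|\le3\sigma$ and the following holds.*

*Let $\Delta\in\mathcal B(\varepsilon,N)$ and $l_1\ge l_*$. Let $\bar U$ be the orbit of $\Phi^\Delta$ started from $U_*^{l_1}$. Suppose that $|U^{l_1}-U_*^{l_1}|\le\delta_1$, and that $U^{l+1}=\Phi^\Delta_l(U^l)+\eta^l$ with $|\eta^l|\le\delta_1$ for $l\ge l_1$. Then*
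$$|U^l-\bar U^l|\le C\rho^{(l-l_1)/2}+C\sum_{j=l_1}^{l-1}\rho^{(l-j)/2}|\eta^j|,\qquad l_1\le l\le L.\tag{6}$$

Cases (a) and (b) are proved in Appendices B and D. We now deduce Theorems 1 and 4.

### A.1 Discretizing the updates

On $\Omega$, the vector $h^L(x)$ is $C^L$-Lipschitz in $\Delta$, uniformly in $x$. A matrix of rank at most $r$ and norm at most $\varepsilon$ is $\varepsilon$ times a product of two contractions, each with at most $Nr$ entries. Apply the volume bound for nets with mesh $e^{-CL}$. This gives a deterministic set of at most $e^{KN}$ allowed updates, where $K=CrL^2$, which on $\Omega$ approximates $h^L$ uniformly to within $\rho^{L/2}$. It suffices to bound the maximum of $\mathcal S$ over this net.

We may assume that $K\theta$ is smaller than any given constant, since otherwise (5) is trivial. Put $n=\lceil\sqrt{K/\theta}\rceil$. Then $r\le K\le n$, and $n/N\le Cn\theta$ is small. Draw $x_1,\dots,x_n$ independently from the data distribution, and independently of the weights.

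### A.2 Revealing the weights

Fix an update in the net and condition on the inputs. Reveal the biases, and then process the inputs one after another, each from the first layer to the last.

Let $P_i^0$ project onto the span of $x_1,\dots,x_{i-1}$. The first state of $x_i$ is
$$U_i^1=\big(W^1P^0_ix_i+\Delta^1x_i+b^1+\Delta^1_b,\ \sigma^2|(I-P_i^0)x_i|^2\big).$$
Given $U_i^l=(m_i^l,\nu_i^l)$, put $s_i^l=\psi(U_i^l)$ and $\tilde h_i^l=h^l(x_i)-s_i^l$. Let $P_i^l$ project onto the span of

- the rows of $\Delta^{l+1}$, if $l<L$,
- the vectors $s_1^l,\dots,s_i^l$, and
- the vectors $h^l(x_1),\dots,h^l(x_{i-1})$.

This span has dimension at most $3n$. Define
$$m_i^{l+1}=(W^{l+1}+\Delta^{l+1})(s_i^l+P_i^l\tilde h_i^l)+b^{l+1}+\Delta_b^{l+1},\qquad\nu_i^{l+1}=\sigma^2|(I-P_i^l)\tilde h_i^l|^2.$$
Then $z^{l+1}(x_i)=m_i^{l+1}+W^{l+1}(I-P_i^l)\tilde h_i^l$.

At this step, first reveal $W^{l+1}$ on the range of $P_i^l$, and then reveal the remaining product. Every vector to which $W^{l+1}$ was applied earlier lies in that range. The first layer is treated in the same way. By Fact 1,
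$$z^l(x_i)=m_i^l+\sqrt{\nu_i^l}\,\gamma_i^l,$$
where $\gamma_i^l$ is standard Gaussian and independent of everything revealed before it, including $U_i^l$ and $P_i^l$. If $\nu_i^l=0$, we draw $\gamma_i^l$ separately.

By construction, $U_i^{l+1}=\Phi_l^\Delta(U_i^l)+\eta_i^l$ with $|\eta_i^l|\le C\zeta_i^l$ on $\Omega$, where
$$\zeta_i^l=|P_i^l\tilde h_i^l|+\big||\tilde h_i^l|^2-\langle\omega(U_i^l)\rangle\big|.$$

Given the past, the coordinates of $\tilde h_i^l$ are independent, centered and bounded by 2, and their variances are $\omega(U_i^l)$. The conditional mean of $\zeta_i^l$ is therefore at most $C\sqrt{n/N}$. Since $\nu_i^l\le C$, the variable $\zeta_i^l$ is also a $C/\sqrt N$-Lipschitz function of $\gamma_i^l$ in the Euclidean norm. Gaussian concentration shows that $\hat\zeta_i^l=(\zeta_i^l-C\sqrt{n/N})_+$ satisfies
$$\mathbb E\big[e^{cN(\hat\zeta_i^l)^2}\mid\text{past}\big]\le2.$$

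Multiply these bounds and use $nL\le KN$. For large $C$, the inequality
$$\sum_{i\le n}\sum_{l\le L}(\hat\zeta_i^l)^2\le CK\tag{7}$$
fails with probability at most $2^{nL}e^{-cCKN}\le e^{-2KN}$. Hence, except with probability $e^{-KN}$, it holds for every update in the net simultaneously.

From now on, let $\Delta$ maximize $\mathcal S$ over the net, and let $a$ be an optimal unit readout. Both are functions of the weights and biases alone, so they are independent of the $x_i$.

### A.3 Reaching the stable region

Let $\delta>0$ be a small constant, chosen last. Call an index $i$ *bad* if $\hat\zeta_i^l>\delta$ for some $l$. By (7), there are at most $CK$ such indices.

Also call $i$ bad if the projection of $\tilde x_i$ onto the span of $x_1,\dots,x_{i-1}$ and the rows of $\Delta^1$ has norm greater than $\delta$. That subspace is independent of the $i$th sample, so this has probability at most $2n\theta/\delta^2$.

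For the remaining indices, on $\Omega$, all forcing terms $\eta_i^l$ are at most $C\delta$, and $|P_i^0x_i|\le\kappa|x_i|+\delta$. We claim that for some constant $l_1\ge l_*$,
$$|U_i^{l_1}-U_*^{l_1}|\le\delta_1.\tag{8}$$

*Weak signal (Theorem 1(i)).* Here $|U_i^1-(0,q^*)|\le C(\kappa_0+\delta)$. Choose $\kappa_0$ so small that Lemma 1(a), with $(1+\chi_\varepsilon)/2$ in place of $\rho$, applies from the first layer. We include its event in $\Omega$. Then (6) gives (8) for large $l_1$ and small $\delta$.

*Arbitrary $\kappa<1$ (Theorems 1(ii) and 4).* Consider the orbit of $\Phi^0$ started from
$$\big(W^1P_i^0x_i+b^1,\ q^*-t\big),\qquad t=\sigma^2|P_i^0x_i|^2+\sigma_b^2\le q^*-c.$$
Since $P_i^0x_i$ is independent of the weights, the ordinary law of large numbers applies layer by layer. At layer $l$, the vector part of this orbit has limiting variance $F^{\circ(l-1)}(t)$, and its scalar part tends to $q^*-F^{\circ(l-1)}(t)$. The reference orbit behaves in the same way with $t=\sigma_b^2$, and the covariance of the two vector parts tends to $F^{\circ(l-1)}(\sigma_b^2)$.

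All these iterates converge to $t^*$, uniformly in $t\in[0,q^*-c]$. For a large constant $l_1$, Chebyshev's inequality shows that the two orbits are within $\delta_1/2$ at layer $l_1$, except with probability $C/N$. We declare $i$ bad in the exceptional case.

Finally, if the first $l_1$ layers of the update have norm at most $\varepsilon_0$, then $U_i^{l_1}$ is within $C^{l_1}(\varepsilon_0+\delta)$ of the orbit just considered. This gives (8) for small $\varepsilon_0$ and $\delta$. We take $l_0=l_1$ in Theorem 1(ii), and $\varepsilon\le\varepsilon_0$ in Theorem 4.

### A.4 Proof of Theorems 1 and 4

We may assume $L\ge l_1$. Put $\bar s=\psi(\bar U^L)$, which does not depend on the $x_i$. Then
$$\mathbb E\,\mathcal S(\Delta)\le\mathbb E\,\frac1n\sum_i\langle a,h^L(x_i)-\bar s\rangle^2.$$
Each summand is at most 4. The bad indices, the complement of $\Omega$, and the failure of (7) together contribute at most $C(K/n+n\theta+L/N)$.

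For the other indices, write
$$h^L(x_i)-\bar s=(s_i^L-\bar s)+P_i^L\tilde h_i^L+(I-P_i^L)\tilde h_i^L.$$
By (6), (8) and Cauchy–Schwarz, the squared norms of the first two terms are at most
$$C\Big(\rho^L+\frac nN+\sum_l(\hat\zeta_i^l)^2\Big).$$
The third term lies in the range of $P_j^L$ for every $j>i$, so the third terms are mutually orthogonal. By Bessel's inequality, their squared inner products with $a$ sum to at most 4.

Summing over $i$ and using (7), we obtain
$$\mathbb E\,\mathcal S(\Delta)\le C\big(\rho^L+K/n+n\theta+L/N\big).$$
The choice of $n$ gives (5). ∎

## B Stability Without Biases

Call $D\in\mathbb R^N$ *$\delta$-admissible* if $\|D\|_\infty\le\bar D+\delta$ and $|D-\bar D\mathbf 1|\le\delta$.

**Lemma 2.** *Let $\sigma_b=0$, $\varepsilon>0$ and $\rho>\chi_\varepsilon$. There are constants $k$ and $\delta>0$ such that independent hidden weight matrices $W_1,\dots,W_k$ have the following property with probability at least $1-C/N$. Whenever*
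$$s_j=D_j\odot(W_j+\Delta_j)s_{j-1},\qquad1\le j\le k,$$
*with each $D_j$ $\delta$-admissible and each $\|\Delta_j\|\le\varepsilon$, we have $|s_k|\le\rho^{k/2}|s_0|$.*

*Proof.* Consider all tuples $(s_j,m_j,w_j,D_j)_j$ with admissible $D_j$ such that
$$|s_0|=1,\quad|s_k|\ge\rho^{k/2},\quad s_j=D_j\odot(m_j+w_j),\quad|m_j|\le3\sigma|s_{j-1}|,\quad|w_j|\le\varepsilon|s_{j-1}|.$$
They form a compact set. If all $\|W_j\|\le3\sigma$, a violation of the lemma gives such a tuple with $m_j=W_js_{j-1}$ for every $j$.

Apply Fact 2 to one matrix at a time, conditioning on all the other random variables. At the cost of a factor $2^k$ in probability, this replaces the $k$ equations by
$$\big|m_j-\sigma|s_{j-1}|g_j\big|\le\sigma\langle g'_{j-1},s_{j-1}\rangle,\qquad1\le j\le k,\tag{9}$$
where $g_0,g_0',\dots,g_k,g_k'$ are independent standard Gaussian vectors. With probability $1-C/N$, each pair $(g_j,g_j')$ has Gram matrix within $\delta$ of the identity, and $\langle g_j^4\rangle\le4$. We show that (9) is then impossible.

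Put $e=\varepsilon/\sigma$. By Cauchy–Schwarz, $|(D_j-\bar D\mathbf 1)\odot g_j|\le C\sqrt\delta$. Since $\sigma\bar D=\sqrt\chi$, it follows from (9) that
$$\big|s_j-\sqrt\chi\,|s_{j-1}|g_j\big|\le\sqrt\chi\big(e|s_{j-1}|+\langle g'_{j-1},s_{j-1}\rangle\big)+C\sqrt\delta\,|s_{j-1}|.$$
Define
$$R_j=\chi^{-j/2}|s_j|,\qquad X_j=\chi^{-j/2}\langle g_j,s_j\rangle,\qquad Y_j=\chi^{-j/2}\langle g_j',s_j\rangle.$$
Squaring the previous inequality, and using the near-orthonormality of $g_j$ and $g_j'$, gives
$$R_j^2-2R_{j-1}X_j+R_{j-1}^2\le(eR_{j-1}+Y_{j-1})^2+C\sqrt\delta R_{j-1}^2,\qquad X_j^2+Y_j^2\le(1+\delta)R_j^2.\tag{10}$$

Let $\mu>1$ attain the minimum in (1), and put
$$A=\frac{\chi_\varepsilon}{\chi}=\mu+\frac{e^2\mu^2}{(\mu-1)^2},\qquad H_j=R_j^2-\frac\mu AX_j^2.$$
Since $\mu<A$, we have $cR_j^2\le H_j\le R_j^2$ for small $\delta$. Now insert into (10) the elementary bounds
$$2R_{j-1}X_j\le\frac\mu AX_j^2+\frac A\mu R_{j-1}^2,\qquad(eR+Y)^2\le\frac{\mu e^2}{\mu-1}R^2+\mu Y^2.$$
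The result is
$$H_j\le\Big(\frac A\mu-1+\frac{\mu e^2}{\mu-1}+\mu\Big)R_{j-1}^2-\mu X_{j-1}^2+C\sqrt\delta R_{j-1}^2.$$
The expression in parentheses equals $A$. Hence $H_j\le(A+C\sqrt\delta)H_{j-1}$, and so
$$|s_k|^2\le C(\chi_\varepsilon+C\sqrt\delta)^k,$$
with $C$ independent of $k$ and $\delta$. For small $\delta$ and large $k$, this contradicts $|s_k|^2\ge\rho^k$. ∎

*Proof of Lemma 1(a).* Let $\Omega$ be the event that all $\|W^l\|\le3\sigma$ and that Lemma 2 holds for every block of $k$ consecutive hidden matrices. On $\Omega$, any product of $j$ consecutive maps $(W^{l+1}+\Delta^{l+1})\operatorname{diag}(D_l)$ with admissible $D_l$ has norm at most $C\rho^{j/2}$.

Write $\psi(m,\nu)=D\odot m$, where $D_i$ is the average of $\partial_m\psi(\cdot,\nu)$ between $0$ and $m_i$. The function $\partial_m\psi(\cdot,\nu)$ is a convolution of even unimodal functions, so it is positive and largest at $0$. Therefore
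$$0\le D_i\le\bar D+C|\nu-q^*|,\qquad|D-\bar D\mathbf 1|\le C(|m|+|\nu-q^*|).$$
Thus $D$ is admissible whenever the state is close to $(0,q^*)$.

As long as the states remain close, unrolling the recursion gives
$$|m^l|\le C\rho^{(l-l_1)/2}|m^{l_1}|+C\sum_{j=l_1}^{l-1}\rho^{(l-j)/2}|\eta^j|.$$
Since $\sigma^2\omega(0,\nu)=V(\nu)$, inequality (3) also gives
$$|\nu^{l+1}-q^*|\le\sqrt\chi\,|\nu^l-q^*|+C|m^l|+|\eta^l|.$$
These two bounds keep the state within $C\delta_1$ of $(0,q^*)$. For small $\delta_1$ they therefore hold for all $l$, by induction. Since $\bar U^l=(0,q^*)$ and $\chi<\rho$, they imply (6). ∎

## C Construction of the Optimal Updates

We prove Theorem 2. Limits are in probability, with $L$ fixed, and constants do not depend on $L$.

Increasing $\rho$ strengthens the claim, so we may assume $A=\rho/\chi>1$. By (4), we can choose $e>0$ with $\lambda_-(A)<e^2<\varepsilon^2/\sigma^2$. Put $G^l=W^l/\sigma$ for $2\le l\le L$, and extend this sequence to all $l\in\mathbb Z$ by independent copies.

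### C.1 Approximate eigenvectors

By Fact 3 and the Weierstrass theorem, there is a polynomial $p$ with
$$\int p^2\,d\pi_A=1,\qquad\int\lambda\,p(\lambda)^2\,d\pi_A(\lambda)<e^2.$$
Define an operator on sequences of vectors by $(\mathcal Gv)_{l+1}=G^{l+1}v_l$, and let $T=\sqrt A-\mathcal G$. Put
$$v=p(T^TT)\gamma,$$
where the $\gamma_l$ are independent standard Gaussian vectors. Each $v_l$ involves a bounded number of matrices. Given the matrices, it is a centered Gaussian vector whose covariance has norm at most $C$, with probability tending to one.

It follows that $|v_l|^2$ and $|(Tv)_l|^2$ concentrate around the normalized traces of the $l$th diagonal blocks of $p(T^TT)^2$ and $Tp(T^TT)^2T^T$.

To compute these traces, consider a word in $\mathcal G$ and $\mathcal G^T$. By Wick's formula, the normalized trace of a diagonal block converges to the number of non-crossing pairings that match each letter $\mathcal G$ with a letter $\mathcal G^T$ from the same layer. In a non-crossing pairing of this kind, the letters between two matched letters are balanced, so the layers agree automatically. The limit is therefore the same as for a single matrix $G$. Hence
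$$|v_l|\to1,\qquad|\sqrt A\,v_{l+1}-G^{l+1}v_l|\le e+o(1).\tag{11}$$

The covariance bound has two further consequences. First, $\langle v_l^6\rangle\le C$ with probability tending to one. Second, $\langle v_l,w\rangle\to0$ for every vector $w$ of bounded norm that is determined by the weights.

### C.2 A controlled orbit

Start the smoothed network from $(W^1u,(1-\kappa^2)q^*)$, and run it with no update until a layer $l_1\ge\max(l_0,1)$. The entries of $m^{l_1}$ are conditionally i.i.d. Gaussian, with limiting variance
$$t=F^{\circ(l_1-1)}(\kappa^2q^*)>0,$$
and $\nu^{l_1}\to q^*-t$. By choosing $l_1$ large, we can make $t$ as small as we like.

Let $\hat m^{l_1}=m^{l_1}$ and $\hat m^{l+1}=\bar DW^{l+1}\hat m^l$. For $l>l_1$, prescribe
$$m^l=\hat m^l+e\sqrt{\chi t}\,\rho^{(l-l_1)/2}v_l,\qquad\nu^l=\sigma^2\langle\omega(m^{l-1},\nu^{l-1})\rangle.$$
Put $s^l=\psi(m^l,\nu^l)$. This sequence is an exact orbit of $\Phi^\Delta$ for the rank-one updates
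$$\Delta^{l+1}=(m^{l+1}-W^{l+1}s^l)\,\frac{\langle s^l,\cdot\rangle}{|s^l|^2},\qquad l\ge l_1.$$

We now bound their norms. The two summands of $m^l$ are asymptotically orthogonal, so for $l>l_1$,
$$|m^l|^2\to t\chi^{l-l_1}+e^2\chi t\rho^{l-l_1}\le Ct,\qquad\langle(m^l)^6\rangle\le C|m^l|^6.\tag{12}$$
The sixth-moment bound also holds at $l=l_1$. Since $\omega$ is even in $m$, we have $\nu^{l+1}=V(\nu^l)+O(t)$, and (3) gives $|\nu^l-q^*|\le Ct$. For scalar $m$, oddness of $\psi$ gives
$$|\psi(m,\nu)-\bar Dm|\le C\big(|\nu-q^*||m|+|m|^3\big).$$
Combining these estimates, $|s^l-\bar Dm^l|\le Ct|m^l|$ for all $l\ge l_1$.

For $l>l_1$,
$$m^{l+1}-\bar DW^{l+1}m^l=e\sqrt{\chi t}\,\rho^{(l-l_1)/2}\sqrt\chi\,\big(\sqrt A\,v_{l+1}-G^{l+1}v_l\big).$$
By (11) and (12), this has norm at most $(e\sqrt\chi+o(1))|m^l|$. The same bound holds at $l=l_1$, where the left side equals $e\sqrt{\chi t\rho}\,v_{l_1+1}$. Therefore
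$$\|\Delta^{l+1}\|\le\frac{e\sqrt\chi+Ct}{\bar D-Ct}+o(1).$$
Since $e\sqrt\chi/\bar D=e\sigma<\varepsilon$, this is less than $\varepsilon$ for a small constant $t$.

Also $|s^L|\ge c\rho^{L/2}$, by (12). If $L\le l_1$, no update is made and $|s^L|\ge c$.

### C.3 Test inputs follow the orbit

The construction uses a number of products with $W^l$ and $(W^l)^T$ that is bounded independently of $N$. They include the products $W^{l+1}s^l$. Condition on all of them, on the auxiliary randomness, and on a test pair $(x,y)$. We claim that
$$z^l(x)=ym^l+\sqrt{\nu^l}\,g^l+o(1),$$
where $g^l$ is conditionally standard Gaussian and the error is measured in $|\cdot|$.

For $l=1$ this is exact, because $W^1$ has only been applied to $u$ and $\tilde x\perp u$. Suppose that it holds at layer $l$. By the parity of $\psi$ and $\omega$,
$$h^l(x)=ys^l+\tilde h+o(1),$$
where $\tilde h$ has independent, centered and bounded coordinates, and $\sigma^2|\tilde h|^2=\nu^{l+1}+o(1)$.

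The projection of $\tilde h$ onto any fixed subspace of bounded dimension tends to zero. Both $\Delta^{l+1}$ and the revealed part of $W^{l+1}$ have bounded rank and norm, so they send $\tilde h$ to $o(1)$. Fact 1 then gives
$$z^{l+1}(x)=ym^{l+1}+\tilde W\tilde h+o(1),$$
which is the claim at layer $l+1$.

With $a=s^L/|s^L|$, we obtain $f(x)=y|s^L|+o(1)$. Since $f$ is bounded, the convergence also holds in mean square. Theorem 2 follows with $\Gamma=|s^L|$. ∎

## D Stability With Biases

We prove Lemma 1(b).

### D.1 The reference orbit

Write $U_*^l=(\sqrt{t_l}\,g^l,\nu_l)$ and $s_*^l=\psi(U_*^l)$, where $t_1=\sigma_b^2$ and $t_{l+1}=\sigma^2|s_*^l|^2+\sigma_b^2$. The $g^l$ are independent standard Gaussian vectors. Up to sampling errors, the pair $(\sqrt{t_l},\nu_l)$ evolves by
$$(\sqrt t,\nu)\mapsto\Big(\big(\sigma^2\mathbb E\psi(\sqrt tZ,\nu)^2+\sigma_b^2\big)^{1/2},\ \sigma^2\mathbb E\omega(\sqrt tZ,\nu)\Big).$$
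At each layer, the error exceeds a fixed tolerance with probability $O(1/N)$.

In the coordinates $(t,q)$ with $q=t+\nu$, this map is triangular. It sends $q$ to $V(q)$, and it sends $t$ to $F(t)$ when $q=q^*$. The error-free orbit therefore converges to the fixed point $(\sqrt{t^*},q^*-t^*)$. By (3), the Jacobian $M$ at that point has spectral radius $\chi$.

The derivative of $\Phi_l^0$ at $U_*^l$ is $J_l[D_*^l]$, where $D_*^l=\partial_m\psi$ and
$$J_l[D](v,\tau)=\Big(W^{l+1}(D\odot v+\tau\,\partial_\nu\psi),\ \sigma^2\langle\partial_m\omega,v\rangle+\sigma^2\tau\langle\partial_\nu\omega\rangle\Big).$$
Here and below, derivatives of $\psi$ and $\omega$ are evaluated at $U_*^l$.

By linear stability, for every $\delta>0$ there is $l_*$ such that the following holds with probability $1-CL/N$. For all $l\ge l_*$, the numbers
$$t_l,\quad\nu_l,\quad|g^l|,\quad|D_*^l|,\quad\langle s_*^l\odot D_*^l,g^l\rangle,\quad\langle s_*^l,\partial_\nu\psi\rangle,\quad\langle\partial_m\omega,g^l\rangle,\quad\langle\partial_\nu\omega\rangle$$
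are within $\delta$ of their infinite-width values at the fixed point. In particular, $\sigma|D_*^l|=\sqrt\chi+O(\delta)$. We condition on a sequence $(g^l)$ with these properties.

### D.2 Products of Jacobians

**Lemma 3.** *Let $\rho>\chi$. There are constants $k$ and $\delta>0$ such that, with probability $1-CL/N$, every product of $k$ consecutive maps $J_l[D_l]$ with*
$$l\ge l_*,\qquad\|D_l\|_\infty\le\|\phi'\|_\infty,\qquad|D_l-D_*^l|\le\delta$$
*has norm at most $\frac12\rho^{k/2}$.*

*Proof.* First fix a unit starting vector, and fix vectors $D_l$ with $\|D_l\|_\infty\le C$ and $|D_l-D_*^l|\le2\sqrt\delta$.

Apply Fact 1 to $W^{l+1}$ with the rescaled bias appended as an extra column. For a vector $w$ determined by the conditioning and by the earlier layers, it gives
$$W^{l+1}w=\frac{\sigma^2\langle s_*^l,w\rangle}{\sqrt{t_{l+1}}}\,g^{l+1}+\beta\gamma^{l+1},\qquad0\le\beta\le\sigma|w|,$$
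where $\gamma^{l+1}$ is a fresh standard Gaussian vector. After the first factor, the vector thus has the form $(\alpha_lg^l+\beta_l\gamma^l,\tau_l)$, and its initial coefficients are bounded.

Put $p_l=(\alpha_l,\tau_l)$ and
$$\zeta_l=(|D_l\odot\gamma^l|-|D_l|)_++(|\gamma^l|-1)_++|\langle s_*^l\odot D_l,\gamma^l\rangle|+|\langle\partial_m\omega,\gamma^l\rangle|.$$
A displacement along $g^l$ is a change of $\sqrt{t_l}$, so substituting into $J_l[D_l]$ gives
$$|p_{l+1}-Mp_l|\le C\sqrt\delta\,|p_l|+C\zeta_l\beta_l,\qquad\beta_{l+1}\le(\sqrt\chi+C\sqrt\delta+C\zeta_l)\beta_l+C|p_l|.$$

Choose a norm $\|\cdot\|_*$ on $\mathbb R^2$ in which $M$ has norm less than $\sqrt\chi$. For a large constant $C_1$, the quantity $H_l=\beta_l+C_1\|p_l\|_*$ satisfies
$$H_{l+1}\le(\sqrt\chi+C\sqrt\delta+C\zeta_l)H_l.$$
The $\zeta_l$ are independent, and $\mathbb Ee^{cN\zeta_l^2}\le2$. Except with probability $2^ke^{-4N}$, we therefore have $\sum\zeta_l^2\le C$ over the block, and so $\sum\zeta_l\le C\sqrt k$. The image of the starting vector then has norm at most
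$$C(\sqrt\chi+C\sqrt\delta)^ke^{C\sqrt k},$$
with $C$ independent of $k$ and $\delta$. Fix $k$ so that this is at most $\frac18\rho^{k/2}$ for all sufficiently small $\delta$.

It remains to make the bound uniform. If $|D-D_*^l|\le\delta$, then at most $\delta N$ coordinates of $D$ and $D_*^l$ differ by more than $\sqrt\delta$. Round those coordinates of $D$ to multiples of $\sqrt\delta$, and replace the others by the coordinates of $D_*^l$. This changes $D$ by at most $\sqrt\delta$ in the supremum norm. For small $\delta$, the number of possible results is at most
$$\sum_{i\le\delta N}\binom Ni(C/\sqrt\delta)^i\le e^{N/k}.$$

Take a union bound over these choices in the $k$ layers, and over a $\frac12$-net of at most $5^{N+1}$ starting vectors. Except with probability $Ce^{-N}$, all the rounded products have norm at most $\frac14\rho^{k/2}$. When all $\|W^l\|\le3\sigma$, rounding changes a product by at most $C^k\sqrt\delta$, which is below $\frac14\rho^{k/2}$ for small $\delta$. A union bound over the blocks finishes the proof. ∎

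*Proof of Lemma 1(b).* Let $\Omega$ be the intersection of the events above. Suppose that $U$ and $U'$ lie within $\delta'$ of $U_*^l$. Integrating the derivative along the segment between them gives
$$\Phi_l^\Delta(U)-\Phi_l^\Delta(U')=B_l(U-U'),$$
where, for small $\delta'$, the map $B_l$ is within $C(\delta'+\varepsilon)$ of a map $J_l[D_l]$ covered by Lemma 3. For small $\delta'$ and $\varepsilon$, products of $j$ consecutive maps $B_l$ therefore have norm at most $C\rho^{j/2}$.

Also $|\Phi_l^\Delta(U_*^l)-U_*^{l+1}|\le2\varepsilon$. Unrolling the recursion shows by induction that $U^l$ and $\bar U^l$ stay within $C(\delta_1+\varepsilon)\le\delta'$ of $U_*^l$, provided that $\delta_1$ and $\varepsilon$ are small. Unrolling it once more, for the difference $U^l-\bar U^l$, gives (6). ∎
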